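# CONTINUOUS AND DISCONTINUOUS STATES FOR PARABOLIC CONTROL PROBLEMS WITH NEUMANN CONDITIONS ON ALMOST LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for pointwise state constraints up to the boundary require states that are continuous on the closed domain. For Neumann conditions, we study how far the usual Lipschitz assumption can be relaxed to graph boundaries with a modulus of continuity $\omega$. In dimension $n\ge3$, Hölder continuity of the states can fail for every non-Lipschitz modulus. Continuity, and compactness of the linear solution operator, persist if $\omega(s)=o(s\log\log\frac1s)$. The main result is that, for $n\ge4$, this is optimal up to the power of the double logarithm: the heat equation with one smooth actuator has a discontinuous state on a domain with $\omega(s)=s(\log\log\frac1s)^{24}$. For $n=3$, a discontinuous state is constructed on a domain whose boundary is Hölder continuous with every exponent less than one.

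## 1. INTRODUCTION

This paper is concerned with the geometric assumptions in the optimal control of PDEs with pointwise state constraints. The Lagrange multipliers of such constraints are measures, and they are paired with the state and its linearizations. If the constraint is imposed up to the boundary, these functions must be continuous there.

De los Reyes, Merino, Rehberg and Tröltzsch [6] proved second-order sufficient conditions in any dimension for parabolic equations with Neumann conditions and controls of the form $\sum_i e_i(x)u_i(t)$. Their key tool is a regularity theorem [6, Theorem 3, Corollary 2]. On a domain with bi-Lipschitz boundary charts, right-hand sides in $L^r(0,T;L^p(\Omega))$, with $r>1$ and $p$ large, produce Hölder continuous solutions. This makes the linearized control-to-state mapping compact with values in $C(\bar Q)$. For later work on second-order conditions we refer to Krumbiegel and Rehberg [13] and Casas, Mateos and Rösch [5].

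The regularity theory has been developed further. Nittka [15] treated Robin conditions on Lipschitz domains. Ter Elst and Rehberg [8] and Disser, ter Elst and Rehberg [7] admitted very rough Dirichlet parts, but kept bi-Lipschitz charts on the Neumann part. Beyond the Lipschitz class, Bass and Hsu [2] proved upper bounds for Neumann heat kernels on Hölder domains. Continuity results are known for Lipschitz domains with Hölder cusps (Fukushima and Tomisaki [9]), for inner uniform domains in their inner metric (Gyrya and Saloff-Coste [12]), and for a class of planar domains (Matsuura [14]); see also Biegert [3]. A slit obviously destroys continuity on $\bar\Omega$. However, we know of no earlier counterexample whose boundary is locally a Hölder graph, and of no positive result for all graphs with a given non-Lipschitz modulus.

We consider domains whose boundary is locally a graph with modulus of continuity $\omega$, and obtain the following results.

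First, the compactness used in [6] extends beyond Lipschitz domains. It holds for bounded measurable coefficients whenever $\omega(s)=o(s\log\log\frac1s)$ (Theorem 1).

Second, for $n\geq 3$ the Hölder regularity of [6] admits no improvement in terms of $\omega$. For every non-Lipschitz modulus it fails on some domain, already for the Laplacian (Theorem 2).

Third, continuity itself fails soon afterwards. For $n=3$, it fails on a domain that belongs to all Hölder classes with exponent less than one (Theorem 3). For $n\ge4$, it fails for $\omega(s)=s(\log\log\frac1s)^{24}$ (Theorem 4). Hence for $n\ge4$ the threshold lies on the scale $s(\log\log\frac1s)^\gamma$, at some $\gamma\in[1,24]$. We do not determine this exponent, and for $n=3$ a wider gap remains. A final example shows that the multiplier rule with measures on $\bar\Omega$ can break down on these domains, although the Slater condition holds.

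The positive result uses the observation of Bombieri and Giusti [4] that Harnack constants grow exponentially only in the square root of the ellipticity ratio. The three-dimensional example is modelled on the Lebesgue spine and Wiener's series. The four-dimensional one uses Agmon's weighted energy method [1]. It has a counterpart in recent work of Guerra [11], who obtained exponentially small Hölder exponents, and discontinuous solutions of non-uniformly elliptic equations, by a choice of coefficients. In our examples the operator is the Laplacian, and the whole effect has to be produced by a graph boundary.

## 2. CONTINUITY OF THE STATES

**2.1. Problem statement and main assumptions.** Let $Q=\Omega\times(0,T)$ and $c_0\in L^\infty(Q)$. We consider the linearized state equation
$$
y_t+Ay+c_0y=f\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0. \tag{2.1}
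$$
Points of $\mathbb R^n$ are written as $x=(x',z)$ with $x'\in\mathbb R^{n-1}$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A modulus given by a formula near zero is continued affinely. For $\gamma>0$ we put $\omega_\gamma(s)=s(\log\log\frac1s)^\gamma$.

**(A.1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain *of class $C^{0,\omega}$*. This means that near each boundary point, after a rigid motion, $\Omega$ coincides with $\{z>\phi(x')\}$, where $|\phi(x')-\phi(\tilde x')|\le C\omega(|x'-\tilde x'|)$.

**(A.2)** $A$ is the operator associated with the form $\int_\Omega\mathcal A\nabla y\cdot\nabla v\,dx$ on $H^1(\Omega)$, where the real matrix function $\mathcal A$ is bounded, measurable and uniformly elliptic.

For open $U\subset\Omega$, let
$$H(U)=\{f\in H^1(\Omega): f=0\text{ a.e. in }\Omega\setminus U\}.$$
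We call $h\in H^1(U)$ *$A$-harmonic in $U$*, or *harmonic* if $A=-\Delta$, if $\int_U\mathcal A\nabla h\cdot\nabla f=0$ for all $f\in H(U)$. This includes the Neumann condition on $\partial\Omega$. Suprema and infima of Sobolev functions are essential ones.

**2.2. A Sobolev inequality and well-posedness.** The first two lemmas are of a standard type. We include the proofs because the uniformity of the constants matters.

**Lemma 1.** *Let $E\subset\mathbb R^n$ be open. Suppose that, for a unit vector $\mathbf e$ and some $\delta>0$,*
$$
x+s\mathbf e+\delta\min(s,s^2)\,b\in E\quad\text{for all }x\in E,\ s\ge0,\ b\perp\mathbf e,\ |b|\le1. \tag{2.2}
$$
*There is $q=q(n)>2$ such that $\|f\|_{L^q(E)}\le C(n,\delta,R)\|\nabla f\|_{L^2(E)}$ for all $f\in H^1(E)$ whose support has diameter at most $R$.*

*Proof.* By density we may assume that $f$ is smooth in $E$. Integrate $\nabla f$ along the curves (2.2) and average over $b$. This bounds $|f|$ by a convolution of $|\nabla f|1_E$ with a kernel that equals $C\min(s,s^2)^{1-n}$ on a bounded cusp with cross-sections of radius $\delta\min(s,s^2)$. The kernel belongs to $L^\sigma$ for $\sigma<1+\frac1{2n-2}$. Young's inequality gives the claim. $\square$

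**Lemma 2.** *Let $E$ satisfy (2.2), let $\varrho$ be $R$-Lipschitz, and put $E_\sigma=\{x\in E:\varrho(x)<\sigma\}$. Assume that $E_2$ has diameter at most $R$. Let $g\in H^1(E_2)$, $B\ge1$ and $\beta\ge0$ satisfy*
$$
\int_{E_\sigma}|\nabla(g-k)_+|^2\le\frac{B^2}{(\sigma'-\sigma)^2}\int_{E_{\sigma'}\cap\{g>k\}}(\beta+g-k)^2
$$
*for all $k\ge0$ and $1\le\sigma<\sigma'\le2$. Then*
$$\sup_{E_1}g\le C(n,\delta,R)\,B^{\nu}\big(\beta+\|g_+\|_{L^2(E_2)}\big),\qquad \nu=\nu(n).$$

*Proof.* We use De Giorgi's iteration. For a positive number $K\ge\beta$ put
$$k_j=K(1-2^{-j}),\qquad \sigma_j=1+2^{-j},\qquad Y_j=K^{-2}\int_{E_{\sigma_j}}(g-k_j)_+^2.$$
Then $|E_{\sigma_j}\cap\{g>k_{j+1}\}|\le4^{j+1}Y_j$. Apply Lemma 1 to the product of $(g-k_{j+1})_+$ with a cut-off function of $\varrho$. The hypothesis and Hölder's inequality give $Y_{j+1}\le C^{j+1}B^2Y_j^{1+\varepsilon}$, where $\varepsilon=1-2/q$. Hence $Y_j\to0$ if $Y_0\le cB^{-2/\varepsilon}$. $\square$

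Let $S(t)=e^{-tA}$. This semigroup is analytic on $L^2(\Omega)$, positive, and contractive on every $L^p(\Omega)$ [16, Chapters 1 and 4]. Solutions of (2.1) are understood in the mild sense.

If (A.1) holds with $\omega(s)=\sqrt s$, then Lemma 1 and a partition of unity give $H^1(\Omega)\hookrightarrow L^q(\Omega)$. Consequently $H^1(\Omega)\hookrightarrow L^2(\Omega)$ is compact, and by [16, Chapter 6] there is $\mu>0$ with
$$
\|S(t)\|_{L^p\to L^\infty}\le Ct^{-\mu/p}\qquad(0<t\le T,\ 2\le p<\infty). \tag{2.3}
$$

**2.3. Local estimates.** Let $\phi:\mathbb R^{n-1}\to\mathbb R$ satisfy $|\phi(x')-\phi(\tilde x')|\le\omega(|x'-\tilde x'|)$, and put $D=\{z>\phi(x')\}$. For $x_0=(x_0',z_0)\in\bar D$ define
$$
\Pi_\sigma(r)=D\cap\{|x'-x_0'|<\sigma r,\ |z-z_0|<4\sigma\omega(r)\}.
$$

**Lemma 3.** *Assume that $L:=\omega(r)/r\ge1$, that $\omega(s)/\sqrt s$ is nondecreasing on $(0,r]$, and that $\Omega$ coincides with $D$ in the cylinder defining $\Pi_4(r)$. Let $h$ be $A$-harmonic in $\Pi_4(r)$. Then*
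$$
\sup_{\Pi_1(r)}|h|\le CL^\nu\big(r^{n-1}\omega(r)\big)^{-1/2}\|h\|_{L^2(\Pi_2(r))}. \tag{2.4}
$$
*If, in addition, $x_0\in\partial D$ and $h$ is bounded, then*
$$
\operatorname{osc}_{\Pi_1(r)}h\le(1-e^{-C_*L})\operatorname{osc}_{\Pi_4(r)}h. \tag{2.5}
$$
*The constants $C$ and $C_*$ depend only on $n$ and on the bounds for $\mathcal A$.*

*Proof.* Substitute $x'=x_0'+r\xi$ and $z=z_0+\omega(r)\zeta$. Then $D$ becomes the epigraph $E$ of a function whose increments over a distance $s$ are at most $\max(\sqrt s,s)$. Thus (2.2) holds with $\delta=1$. The set $\Pi_\sigma(r)$ becomes $E_\sigma$ for $\varrho=\max(|\xi|,|\zeta|/4)$. The equation becomes
$$\int\mathcal A\,\Theta\nabla h\cdot\Theta\nabla f=0,\qquad \Theta=\operatorname{diag}(L,\dots,L,1).$$
Caccioppoli's inequality gives the hypothesis of Lemma 2 for $\pm h$, with $\beta=0$ and $B=CL$. This proves (2.4).

To prove (2.5), normalize $h$ so that its infimum on $E_4$ is $0$ and its supremum is $1$. The cylinder $P=\{|\xi|<2,\ 2<\zeta<8\}$ lies in $E_2$. Replacing $h$ by $1-h$ if necessary, we may assume $h\ge\frac12$ on half of $P$. For $\varepsilon>0$ put
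$$g=-L^{-1}\log\big(2(h+\varepsilon)\big).$$
Test the equation with $\eta^2\big(\frac1{h+\varepsilon}-2e^{Lk}\big)_+$, where $\eta$ is a cut-off function. This gives
$$\int_{\{g>k\}}\eta^2|\Theta\nabla\log(h+\varepsilon)|^2\le C\int_{\{g>k\}}|\Theta\nabla\eta|^2,$$
and therefore
$$
\int_{\{g>k\}}\eta^2|\nabla g|^2\le C\int_{\{g>k\}}|\nabla\eta|^2
$$
with $C$ independent of $L$. In particular, $\|\nabla g_+\|_{L^2(E_2)}\le C$.

Since $g_+$ vanishes on half of $P$, the Poincaré inequality on $P$ and integration along vertical segments give $\|g_+\|_{L^2(E_2)}\le C$. Lemma 2 with $\beta=1$ yields $g\le C$ on $E_1$. Letting $\varepsilon\to0$, we obtain $h\ge\frac12e^{-CL}$ on $E_1$. $\square$

**2.4. Continuity and compactness.**

**Theorem 1.** *Assume (A.1) and (A.2) with $\omega(s)=o(s\log\log\frac1s)$ as $s\to0$. Let $1<r<\infty$, and let $p<\infty$ be sufficiently large. Then the solution operator $f\mapsto y$ of (2.1) is compact from $L^r(0,T;L^p(\Omega))$ to $C(\bar Q)$.*

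*Proof. Step 1: If $v\in D(A)$ and both $v$ and $Av$ are bounded, then $v\in C(\bar\Omega)$.*

Interior continuity follows from the De Giorgi–Nash theorem. Let $x_0\in\partial\Omega$. Near $x_0$ the graph function has modulus $\omega_1/C_*$, and it can be extended to $\mathbb R^{n-1}$ with this modulus. We use Lemma 3 with this modulus and with $r_j=16^{-j}$.

For large $j$ we have $\Pi_4(r_{j+1})\subset\Pi_1(r_j)$, and the factor in (2.5) equals $1-(j\log16)^{-1}$. The product of these factors is zero. Hence the oscillation of a bounded $A$-harmonic function tends to zero at $x_0$.

Now let $\Pi=\Pi_4(r_j)$, and let $w\in H(\Pi)$ satisfy $\int\mathcal A\nabla w\cdot\nabla f=\int(Av)f$ for all $f\in H(\Pi)$. Stampacchia's truncation argument [17] needs only the embedding $H^1(\Omega)\hookrightarrow L^q(\Omega)$, and it gives $\|w\|_\infty\le C|\Pi|^\varepsilon\|Av\|_\infty$ for some $\varepsilon>0$. Since $v-w$ is $A$-harmonic in $\Pi$, the oscillation of $v$ at $x_0$ is at most $2\|w\|_\infty$. This tends to zero as $j\to\infty$.

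*Step 2: The case $c_0=0$.*

For $f\in L^2(\Omega)$ and $t>0$, both $S(t)f$ and $AS(t)f=S(t/2)AS(t/2)f$ are bounded by (2.3). Thus $S(t)f\in C(\bar\Omega)$. The operators $S(t)$, $t>0$, are compact on $L^2(\Omega)$ and depend continuously on $t$ in norm. By the semigroup law, the same holds for them as operators from $L^p(\Omega)$ to $C(\bar\Omega)$.

Let $p\ge2$ and $p>\mu r'$, where $r'$ is conjugate to $r$. By (2.3), $S(\cdot)$ is an $L^{r'}$-limit of step functions whose values are compact operators. Convolution with such a step function is compact from $L^r(0,T;L^p(\Omega))$ to $C(\bar Q)$ by the Arzelà–Ascoli theorem. Therefore $f\mapsto S*f$ is compact.

*Step 3: The general case.*

We have $y=S*(f-c_0y)$, and $f\mapsto f-c_0y$ is bounded on $L^r(0,T;L^p(\Omega))$ by Gronwall's lemma. $\square$

**Remark 1.** For $f=\sum_{i=1}^m e_i(x)u_i(t)$ with bounded $e_i$, the mapping $u\mapsto y$ is thus compact from $L^2(0,T;\mathbb R^m)$ to $C(\bar Q)$. This is the property of the linearized equation used in Steps 3 and 4 of the proof of [6, Theorem 5].

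## 3. LOSS OF REGULARITY

**3.1. Problem statement and a comparison principle.** We consider the state equation
$$
y_t-\Delta y+d(y)=e(x)u(t)\ \text{ in }Q,\qquad\partial_\nu y=0,\qquad y(\cdot,0)=0,\qquad\text{with }u\equiv1. \tag{3.1}
$$
Here $d\in C^1(\mathbb R)$ is odd and nondecreasing, for instance $d=0$ or $d(y)=y^3$. For bounded $e$ there is a unique bounded weak solution, and $|y|\le t\|e\|_\infty$.

Each of our domains comes from a continuous function $\phi:\mathbb R^{n-1}\to[0,\infty)$ with $\phi(0)=0$ that is even in $x_1$, is locally Lipschitz off the origin, and tends to infinity as $|x'|\to\infty$. Choose $R$ such that $\phi\ge1$ for $|x'|_\infty\ge R/2$, and put
$$
D=\{z>\phi(x')\},\qquad\Omega=\{|x'|_\infty<R,\ \min(\phi(x'),1)<z<2\},\qquad\Omega_+=\Omega\cap\{x_1>0\}. \tag{3.2}
$$
Then $\Omega$ coincides with $D$ for $z<1$, and it is Lipschitz at every boundary point other than $0$. It is of class $C^{0,\omega}$ if $\phi$ has modulus $C\omega$.

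Let $\mathcal P$ be the set of all nonzero $v\in H^1(\Omega_+)$ with $v\ge0$ and
$$\int\nabla v\cdot\nabla f\ge0\quad\text{for all nonnegative }f\in H(\Omega_+).$$

**Lemma 4.** *Let $\Omega$ be given by (3.2).*

(i) *If $e=\operatorname{sign}x_1$ and $0<t\le T$, then $y(\cdot,t)$ is odd in $x_1$, and $y(\cdot,t)\ge v$ on $\Omega_+$ for some $v\in\mathcal P$.*

(ii) *Each $v\in\mathcal P$ has a positive infimum on $\Omega\cap\{x_1>\varepsilon\}$ for every $\varepsilon>0$.*

(iii) *Let $v\in\mathcal P$, and let $U\subset\Omega_+$ be open with closure disjoint from $\Omega\cap\{x_1=0\}$. If $g\in H^1(\Omega_+)$ is harmonic in $U$ and $g\le v$ on $\Omega_+\setminus U$, then $g\le v$ on $\Omega_+$.*

*Proof.* (i) Oddness follows from uniqueness. Hence on $\Omega_+$ the state solves the problem with right-hand side $1$ and a Dirichlet condition on $\{x_1=0\}$. Let $S_+$ be the corresponding heat semigroup. Since $0\le d(y)/y\le\lambda$ for a constant $\lambda$, the comparison principle gives
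$$y(\cdot,t)\ge v:=e^{-\lambda t}\int_0^tS_+(s)1\,ds.$$
Moreover, $-\Delta v=e^{-\lambda t}(1-S_+(t)1)\ge0$, so $v\in\mathcal P$.

(ii) At boundary points with $x_1>0$, reflection across the Lipschitz graph extends $v$ to a supersolution of a uniformly elliptic equation, cf. [15, Section 3.1]. The weak Harnack inequality [10, Theorem 8.18] and the connectedness of $\Omega_+$ give the claim.

(iii) The function $(g-v)_+$, extended by zero, belongs to $H(U)$. Testing with it shows that its gradient vanishes. $\square$

**Corollary 1.** *Suppose that the domain (3.2) satisfies (A.1) with $\omega(s)=\sqrt s$, and that*
$$
\lim_{\rho\to0}\ \sup_{\Omega_+\cap\{|x|<\rho\}}v>0\qquad\text{for all }v\in\mathcal P. \tag{3.3}
$$
*Then $\Omega$ has the following property.*

**(D)** *For $e=\operatorname{sign}x_1$, the solution of (3.1) satisfies $y(\cdot,t)\notin C(\bar\Omega)$ for every $t\in(0,T]$. There is also $e\in C_c^\infty(\Omega)$ for which $y(\cdot,T)\notin C(\bar\Omega)$.*

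*Proof.* A function in $C(\bar\Omega)$ that is odd in $x_1$ vanishes at $0$. So the first claim follows from Lemma 4(i) and (3.3).

Since $d$ is monotone, the states for two profiles satisfy $|y-\tilde y|(\cdot,T)\le\int_0^TS(t)|e-\tilde e|\,dt$. By (2.3), $e\mapsto y(\cdot,T)$ is continuous from the $L^p$-norm to the $L^\infty$-norm for large $p$. As $C(\bar\Omega)$ is closed in $L^\infty(\Omega)$, every $e\in C_c^\infty(\Omega)$ sufficiently close to $\operatorname{sign}x_1$ in $L^p$ has the required property. $\square$

**3.2. Hölder continuity.**

**Theorem 2.** *Let $n\ge3$, and let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. There is a bounded domain of class $C^{0,\omega}$ on which, for $e=\operatorname{sign}x_1$ and every $t\in(0,T]$, the solution $y(\cdot,t)$ of (3.1) is not Hölder continuous with any exponent.*

*Proof.* Replacing $\omega(s)$ by $\omega(s)+s$, we may assume $\omega(s)\ge s$. Put $\tilde\omega(s)=\sqrt{s\omega(s)}$ and
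$$
\phi(x')=\min\Big\{\frac{|x'|^2}{2|x_1|},\ \tilde\omega(|x'|)\Big\},\qquad\phi(0)=0.
$$
Where the first term is the smaller one, we have $|x'|/|x_1|\le2\tilde\omega(|x'|)/|x'|$. It follows that
$$|\nabla\phi(x')|\le4\omega(|x'|)/|x'|\quad\text{a.e.},\qquad 0\le\phi(x')\le\omega(|x'|).$$
Consider a segment of length $s$. If it meets $\{|x'|<s\}$, then $\phi\le2\omega(s)$ on it. Otherwise $\phi$ varies by at most $4\omega(s)$ on it. Thus $\phi$ has modulus $4\omega$.

The set $D$ is the union of the cone $\mathcal C=\{|x'|^2<2zx_1,\ z>0\}$, its mirror image, and the cusp $\{z>\tilde\omega(|x'|)\}$. Let $\mathcal C_1$ be the intersection of $\mathcal C$ with the unit sphere. For small $\delta>0$, let $\lambda_\delta$ be the minimum of the Rayleigh quotient over the functions in $H^1(\mathcal C_1)$ that vanish where $|x'|\le\delta z$. Let $\Phi\ge0$ be a minimizer; it is bounded by Moser's iteration.

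Points have zero capacity in dimension $n-1\ge2$. Therefore $\lambda_\delta\to0$ as $\delta\to0$, and the positive root $\alpha$ of $\alpha(\alpha+n-2)=\lambda_\delta$ tends to zero as well.

Since $\tilde\omega(s)/s\to\infty$, there is $\rho<\frac12$ such that the part of the cusp in $\{|x|\le2\rho\}$ lies in $\{|x'|<\delta z\}$. Let $\tau$ be a cut-off function equal to $1$ on $[0,\rho]$ and to $0$ beyond $2\rho$. Put
$$g=\tau(|x|)\,|x|^\alpha\Phi(x/|x|)\ \text{ on }\mathcal C,\qquad g=0\ \text{ elsewhere}.$$
Then $g\in H^1(\Omega_+)$. By separation of variables, $g$ is harmonic in $U=\mathcal C\cap\{|x'|>\delta z,\ |x|<\rho\}$. Outside $U$, it is nonzero only where $x_1\ge\delta^2\rho/6$.

Lemma 4 now gives $y(\cdot,t)\ge cg$ on $\Omega_+$ for some $c>0$. Since $y(\cdot,t)$ is odd, its Hölder exponent cannot exceed $\alpha$, and $\alpha$ is arbitrarily small. $\square$

**Remark 2.** For a modulus, $\omega(s)/s$ is either bounded or tends to infinity as $s\to0$. Hence, for $n\ge3$, the conclusion of [6, Corollary 2] holds on all domains of class $C^{0,\omega}$ if and only if $\omega(s)=O(s)$. In particular, Theorem 1 cannot be obtained through Hölder estimates.

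**3.3. Discontinuous states in dimension three.**

**Theorem 3.** *Let $n=3$, $\frac12<\gamma<1$ and $\omega(s)=s\exp\big((\log\frac1s)^\gamma\big)$. There is a bounded domain of class $C^{0,\omega}$, and hence of class $C^{0,\alpha}$ for every $\alpha<1$, that has property* (D).

*Proof. Step 1: The domain.*

For $0<s\le1/e$ put
$$\ell(s)=\tfrac13\big(\log\tfrac1s\big)^\gamma,\qquad a(s)=se^{-\ell(s)},\qquad\theta(s)=se^{-3\ell(s)}.$$
The functions $a$ and $\theta$ are increasing and convex. We continue them by their tangents and define
$$
\phi(x')=\max\big\{|x_1|,\ \theta^{-1}\big((|x_2|-a(|x_1|))_+\big)\big\}.
$$
Since $\theta^{-1}\le\omega$ near zero, $\phi$ has modulus $C\omega$. Moreover,
$$
D_+:=D\cap\{x_1>0\}=\{0<x_1<z,\ |x_2|<a(x_1)+\theta(z)\}.
$$
By convexity, $\lambda D_+\subset D_+$ for $\lambda\ge1$. Hardy's inequality along rays, together with $|x|\le Cz$, gives
$$
\int_{D_+}z^{-2}f^2\le C\int_{D_+}|\nabla f|^2\quad\text{for all }f\in H^1(D_+)\text{ that vanish for }z\ge1. \tag{3.4}
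$$

*Step 2: Capacities.*

For large $k$ put $r_k=2^{-k}$, $\rho_k=a(r_k)$ and
$$O_k=D_+\cap\{x_1\le\rho_k,\ r_k\le z\le2r_k\}.$$
Let $h_k$ minimize the Dirichlet integral among the functions in $H^1(D_+)$ that equal $1$ on $O_k$ and vanish for $z\ge1$. Then $0\le h_k\le1$. Comparison with a cut-off function of $(x_1,z)$ supported in $\{x_1\le2\rho_k,\ r_k/2\le z\le4r_k\}$ gives
$$
\int_{D_+}|\nabla h_k|^2\le C\frac{r_k}{\rho_k}\big(a(2\rho_k)+\theta(4r_k)\big)\le C\rho_k\varepsilon_k^2,\qquad\varepsilon_k^2:=e^{\ell(r_k)-\ell(\rho_k)}+e^{-\ell(r_k)}.
$$
By the mean value theorem, $\ell(\rho_k)-\ell(r_k)\ge ck^{2\gamma-1}$. As $\gamma>\frac12$, we have $\sum_k\varepsilon_k<\infty$.

*Step 3: For all large $j$ and $k$, the mean of $h_k$ over $D_j:=D_+\cap\{r_j/2<z<2r_j\}$ is at most $C\varepsilon_k$.*

We have $|D_j|\ge cr_j^2\rho_j$. By (3.4), the mean of $h_k^2$ over $D_j$ is at most $C\varepsilon_k^2\rho_k/\rho_j$. This settles the case $j\le k+2$.

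For the remaining $j$, put $r=r_{k+2}$ and substitute $x=(r\xi_1,a(r)\xi_2,r\zeta)$. The function $s\mapsto a(rs)/a(r)$ is superadditive and is at least $\min(s,s^2)$. Hence the image $E$ of $D_+$ satisfies (2.2) with $\mathbf e=(1,0,2)/\sqrt5$ and $\delta=1/100$.

The transformed coefficient matrix is $\operatorname{diag}(1,r^2/a(r)^2,1)$, which dominates the identity. Its large entry does not act on cut-off functions of $\zeta$ alone. Therefore Lemma 2 applies to $h_k$ with $\varrho=4|\zeta-1|$, $\beta=0$, and constants independent of $k$. It gives $h_k\le C\varepsilon_k$ for $|z-r|<r/4$. By the maximum principle, the same bound holds on $D_+\cap\{z<r\}$. This set contains $D_j$ for $j\ge k+3$.

*Step 4: Conclusion.*

Choose $k_0$ so large that $h=\sum_{k\ge k_0}h_k$ has mean at most $\frac12$ over each $D_j$, $j\ge k_0$. The series converges in $H^1$. Let $\tau$ be a cut-off function equal to $1$ for $z\le r_{k_0}$ and to $0$ for $z\ge2r_{k_0}$. Then $g=\tau(z)(1-h)$ is harmonic in
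$$U=(D_+\cap\{z<r_{k_0}\})\setminus\bigcup_{k\ge k_0}O_k.$$
Furthermore $g\le1$, and outside $U$ it is positive only where $x_1>\rho_{k_0}$. By Lemma 4, each $v\in\mathcal P$ satisfies $v\ge cg$ for some $c>0$. So the mean of $v$ over $D_j$ is at least $c/2$ for all $j>k_0$. This proves (3.3), and Corollary 1 applies. $\square$

**3.4. Discontinuous states in dimension four and higher.** In the preceding example, the influence of the plane $\{x_1=0\}$ on each scale was made small by a capacity estimate. To reach the double logarithm, this influence must be exponentially small in a power of the local Lipschitz constant.

We achieve this with a bundle of nested staircases. Each staircase consists of vertical columns and horizontal bridges, and it conducts towards larger scales at least as well, up to a constant, as towards its neighbours. Crossing $N$ staircases then costs a factor $e^{-cN}$. Since the domain must be an epigraph, each column and each bridge has to be continued upwards indefinitely. The exponents below are chosen so that these continuations do no harm.

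*3.4.1. Construction of the domain.* Let $n=4$. Let $\kappa\ge1$ be a constant, to be fixed later, and let $k_0$ be sufficiently large depending on $\kappa$. For $k\ge k_0$ put
$$
N_k=\lceil\kappa\log k\rceil,\qquad M_k=N_k^2,\qquad\xi_{k_0}=e^{-2k_0},\qquad\xi_{k+1}=M_k^{-4}\xi_k,
$$
$$
a_k=M_k^{-6}\xi_k,\qquad X_k=M_k\xi_k,\qquad Z_k=M_k^2\xi_k.
$$
Let $\beta_{k_0}=0$ and $\beta_{k+1}=\beta_k+N_k$. For integers $j$ define
$$
p_{k,j}=(2M_k+j-\beta_k)\,\xi_k,\qquad z_{k,j}=(2M_k-j+\beta_k)\,X_k.
$$
Let $J_k=\{j:|j-\beta_k|\le M_k\}$. For $j\in J_k$ we have $p_{k,j}\in[X_k,3X_k]$ and $z_{k,j}\in[Z_k,3Z_k]$.

The *pieces of generation $k$* are the following cubes and rods in $\mathbb R^3$:
$$
W_{k,j}=(p_{k,j},0,0)+[-\xi_k/8,\xi_k/8]^3,\qquad R_{k,j}=[p_{k+1,j},p_{k,j}]\times[-a_k,a_k]^2,\qquad j\in J_k.
$$
We say that $W_{k,j}$ and $R_{k,j}$ are *present at height $z$* if $z>z_{k,j}$. Let $F_z$ be the union of $\{0\}$, of all pieces present at height $z$, and of their mirror images under $x_1\mapsto-x_1$.

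Put $\omega=8(2\kappa)^{24}\omega_{24}$ and $\theta=\omega^{-1}$, and define
$$
D=\{(x',z):z>0,\ \operatorname{dist}_\infty(x',F_z)<\theta(z)\}.
$$
Thus at height $z$ every piece that is present is *thickened* by $\theta(z)$ in the maximum norm.

The sets $F_z$ increase with $z$, and the convex function $\theta$ is superadditive. Hence $(x',z)\in D$ implies $(\tilde x',z+\omega(|x'-\tilde x'|))\in D$. So the open set $D$ is the epigraph of a function $\phi$ with modulus $\omega$. This function is positive off the origin. It is locally Lipschitz there, because $\theta'$ is bounded below away from zero. We define $\Omega$ by (3.2).

We have $8Z_k\le e^{-k}$ and $Z_k/a_{k+1}=M_k^6M_{k+1}^6\le(2\kappa\log k)^{24}$. The choice of $\omega$ therefore gives
$$
\theta(8Z_k)\le a_{k+1}. \tag{3.5}
$$
In particular, $D\cap\{z<8Z_k\}\subset\{|x'|_\infty\le4X_k\}$.

*3.4.2. Staircase functions and a Hardy inequality.* Fix $k\ge k_0$ and write $N=N_k$, $M=M_k$ and $K=\lfloor N/4\rfloor$. From now on, $i$ and $j$ range over
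$$
k\le i\le k+K,\qquad\beta_k\le j\le\beta_{k+1}.
$$
Since $k_0$ is large, we have $M\le M_i\le M_{i+1}\le2M$ and $j\in J_i$. In this subsection all constants are absolute.

Let $P_{i,j}(x_1)$ equal $0$ for $x_1\le p_{i,j}-\frac23\xi_i$, equal $1$ for $x_1\ge p_{i,j}-\frac13\xi_i$, and be affine in between. For $i<k+K$ put $H_{i,j}=(z_{i,j},z_{i,j}+X_i)$.

Define a Lipschitz function $\chi_j(x_1,z)$ as follows. For $z\in H_{i,j}$, it interpolates affinely in $z$ between $P_{i+1,j}$ at the lower end and $P_{i,j}$ at the upper end. On each of the remaining $z$-intervals, it is independent of $z$. The interval $H_{i,j+1}$ lies directly below $H_{i,j}$, so
$$
\chi_j=1\quad\text{wherever }\chi_{j+1}>0. \tag{3.6}
$$

Put $I_{k,j}=(z_{k,j},8Z_k)$, and $I_{i,j}=(z_{i,j},\,z_{i-1,j}+X_{i-1})$ for $i>k$. We introduce three families of subsets of $D$.

- The *column* $V_{i,j}$ is $W_{i,j}\times I_{i,j}$.
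- The *gap* $G_{i,j}$ has, for $z\in I_{i,j}$, as its cross-section the part of the thickened rod $R_{i,j}$ with $p_{i,j}-\xi_i<x_1<p_{i,j}$.
- The *bridge* $B_{i,j}$ has, for $z\in H_{i,j}$, as its cross-section the union of the thickened rod $R_{i,j}$ and the thickened cubes $W_{i+1,l}$ with $l\ge j$. We put $B_{k+K,j}=\emptyset$.

Within each family, the sets are pairwise disjoint. By (3.5), $\theta(z)\le a_i$ on $I_{i,j}$ and $\theta(z)\le a_{i+1}$ on $H_{i,j}$. Since $|I_{i,j}|\le CM^6\xi_i$, we get
$$
\xi_i^{-2}|G_{i,j}|\le CM^{-6}\xi_i^2,\qquad X_i^{-2}|B_{i,j}|\le CX_i^{-1}\big(X_ia_i^2+M\xi_{i+1}^3\big)\le CM^{-12}\xi_i^2. \tag{3.7}
$$

**Lemma 5.** *Almost everywhere in the slab $\mathcal S=D\cap\{x_1>0,\ 4Z_{k+K}<z<8Z_k\}$,*
$$
|\nabla\chi_j|\le C\sum_i\big(\xi_i^{-1}1_{G_{i,j}}+X_i^{-1}1_{B_{i,j}}\big).
$$

*Proof.* If $\partial_1\chi_j\ne0$, then for some $i$ we have $z\in I_{i,j}$ and $\frac13\xi_i<p_{i,j}-x_1<\frac23\xi_i$. There $|\partial_1\chi_j|\le3/\xi_i$. We determine which thickened pieces meet this range of $x_1$.

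No cube meets it. The pieces of generation greater than $i$, the origin and the mirror images lie to its left. The rods of generation $i-1$ that are present have index $l\ge j$. They start at $p_{i,l}\ge p_{i,j}$ and so lie to its right. Earlier generations are absent. Only rods of generation $i$ remain, and all of them have the same cross-section as $R_{i,j}$. Hence the point lies in $G_{i,j}$.

If $\partial_z\chi_j\ne0$, then for some $i<k+K$ we have $z\in H_{i,j}$ and $p_{i+1,j}-\frac23\xi_{i+1}<x_1<p_{i,j}-\frac13\xi_i$. There $|\partial_z\chi_j|\le1/X_i$. Only the generations $i$ and $i+1$ meet this range.

The pieces of generation $i$ that are present are those with index $l\ge j$. Their cubes miss the range, and within the range their rods are contained in the thickened $R_{i,j}$. A cube of generation $i+1$ meets the range only if its index is at least $j$. The rods of generation $i+1$ are contained in the thickened $R_{i,j}$ for $x_1\ge p_{i+1,j}$, and in the cross-section of $G_{i+1,j}$ for the rest of the range. Hence the point lies in $B_{i,j}\cup G_{i+1,j}$. Finally, $X_i^{-1}\le\xi_{i+1}^{-1}$. $\square$

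The next lemma is the main estimate. Put
$$\psi=\sum_{j=\beta_k+1}^{\beta_{k+1}-2}\chi_j.$$

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that*
$$
\int_{\mathcal S}f^2|\nabla\psi|^2\le C_0\int_\Omega|\nabla f|^2
$$
*for all $f\in H^1(\Omega)$ that vanish for $z\ge8Z_k$.*

*Proof.* Fix $j$ and omit it from the notation. Let $\mathcal E_i$ be the integral of $|\nabla f|^2$ over $V_i\cup G_i\cup B_i$, and let $\varepsilon_i(z)$ be the integral over the cross-section of this set at height $z$. By Lemma 5 and the disjointness within each family, it suffices to prove
$$
\sum_i\Big(\xi_i^{-2}\int_{G_i}f^2+X_i^{-2}\int_{B_i}f^2\Big)\le C\sum_i\mathcal E_i. \tag{3.8}
$$
For $z\in I_i$, let $m_i(z)$ be the mean of $f(\cdot,z)$ over $W_{i,j}$, and put $\tilde f=f(\cdot,z)-m_i(z)$.

*Step 1: Estimates on cross-sections.*

The Poincaré inequality gives $\int_{W_{i,j}}\tilde f^2\le C\xi_i^2\varepsilon_i(z)$. Consider the rod in the cross-section of $G_i$, of length $\lambda=\xi_i$, or the rod in the cross-section of $B_i$, of length $\lambda\le4X_i$. In both cases a portion of length $\xi_i/8$ lies in $W_{i,j}$. On each line in the rod parallel to the $x_1$-axis,
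$$\sup\tilde f^2\le \frac{16}{\xi_i}\int_{\text{portion}}\tilde f^2\,dx_1+2\lambda\int|\partial_1f|^2\,dx_1.$$
Integrating over these lines, we obtain
$$
\iint\sup_{x_1}\tilde f^2\,dx_2\,dx_3\le C\lambda\,\varepsilon_i(z). \tag{3.9}
$$
So the integral of $\tilde f^2$ over the rod is at most $C\lambda^2\varepsilon_i(z)$.

Now let $z\in H_i$. Let $W'$ be one of the thickened cubes $W_{i+1,l}$, $l\ge j$, and let $W''$ be its intersection with the thickened rod $R_{i,j}$. Then $|W'|/|W''|\le C\xi_{i+1}^2/a_i^2\le CM^4$. The Poincaré inequality on $W'$ and (3.9) give
$$
\int_{W'}\tilde f^2\le CM^4\Big(\int_{W''}\tilde f^2+\xi_{i+1}^2\int_{W'}|\nabla f|^2\Big)\le CM^4\xi_{i+1}X_i\,\varepsilon_i(z)\le C\xi_iX_i\,\varepsilon_i(z). \tag{3.10}
$$
There are at most $5M$ such cubes, and $M\xi_i\le X_i$. Summing over them and integrating in $z$, we arrive at
$$
\xi_i^{-2}\int_{G_i}(f-m_i)^2+X_i^{-2}\int_{B_i}(f-m_i)^2\le C\mathcal E_i. \tag{3.11}
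$$

*Step 2: Estimates for the means.*

Integration along the column $V_i$ gives
$$
(\operatorname{osc}_{I_i}m_i)^2\le C|I_i|\,\xi_i^{-3}\mathcal E_i\le CM^6\xi_i^{-2}\mathcal E_i.
$$
The interval $H_i$ has length $X_i$ and lies in $I_i\cap I_{i+1}$. Take $l=j$ in (3.10) and average over $H_i$. We find $z\in H_i$ with
$$
|m_{i+1}(z)-m_i(z)|^2\le C\xi_{i+1}^{-3}\xi_i\,\mathcal E_i\le CM^4\xi_{i+1}^{-2}\mathcal E_i.
$$
Put $b_i=M^{-3}\xi_i\sup_{I_i}|m_i|$. Since $m_k$ vanishes at $z=8Z_k$, the last two estimates yield
$$
b_k\le C\mathcal E_k^{1/2},\qquad b_{i+1}\le M^{-4}b_i+C(\mathcal E_i+\mathcal E_{i+1})^{1/2}.
$$
Hence $\sum_ib_i^2\le C\sum_i\mathcal E_i$. By (3.7),
$$\xi_i^{-2}\int_{G_i}m_i^2+X_i^{-2}\int_{B_i}m_i^2\le Cb_i^2.$$
Together with (3.11), this proves (3.8). $\square$

*3.4.3. The main result.*

**Theorem 4.** *For every $n\ge4$, there is a bounded domain in $\mathbb R^n$ of class $C^{0,\omega}$, with $\omega(s)=s(\log\log\frac1s)^{24}$, that has property* (D).

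*Proof.* Let first $n=4$. Put $c=\frac12C_0^{-1/2}$ and take the domain constructed above with $\kappa=3/c$. Let $v\in\mathcal P$ and define
$$
Y_k=D\cap\{4Z_k\le z\le8Z_k,\ x_1\ge2X_k-\xi_k\},\qquad\sigma_k=\inf_{Y_k}v.
$$
The sets $Y_k$ have positive measure and shrink to the origin. By Lemma 4(ii), $\sigma_k>0$. We shall show that
$$
\sigma_{k+1}\ge(1-k^{-2})\,\sigma_k\quad\text{for all large }k. \tag{3.12}
$$
This implies (3.3), and Corollary 1 then gives (D).

*Step 1: A comparison function.*

Let $\chi=\chi_{\beta_k}$. Let $\tau(z)$ equal $1$ on $[8Z_{k+K},4Z_k]$, vanish outside $(4Z_{k+K},8Z_k)$, and be affine on the two remaining intervals. Put
$$
U=\mathcal S\cap\{\chi>0,\ z<4Z_k\},\qquad F_1=\tau\nabla\chi,\qquad F_2=\chi\nabla\tau.
$$
Integration along vertical segments gives
$$
\|f\|_{L^2}\le4Z_k\|\nabla f\|_{L^2}\quad\text{for all }f\in H(U). \tag{3.13}
$$
For $l=1,2$, let $w_l\in H(U)$ solve
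$$\int\nabla w_l\cdot\nabla f=\int_UF_l\cdot\nabla f\quad\text{for all }f\in H(U).$$
Then $g=\tau\chi-w_1-w_2$ is harmonic in $U$. Since $p_{k,\beta_k}=2X_k$, we have $g=\tau\chi\le1_{Y_k}$ on $\Omega_+\setminus U$. Lemma 4(iii) gives $v\ge\sigma_kg$. It remains to prove that $g\ge1-k^{-2}$ on $Y_{k+1}$.

*Step 2: Weighted energy estimate.*

By Lemma 5 and (3.7), $\|F_1\|_{L^2(U)}\le C\xi_k$. Put $f=e^{c\psi}w_1$ and test the equation for $w_1$ with $e^{c\psi}f$. By (3.6), $\psi=0$ on the open set $\{\chi<1\}$, and $F_1=0$ a.e. outside this set. Therefore
$$
\int|\nabla f|^2-c^2\int f^2|\nabla\psi|^2=\int_UF_1\cdot\nabla f.
$$
By Lemma 6, the left-hand side is at least $\frac34\|\nabla f\|_{L^2}^2$. With (3.13) we obtain
$$\|e^{c\psi}w_1\|_{L^2}\le CZ_k\xi_k.$$

In $U$, the field $F_2$ is supported in $D\cap\{z\le8Z_{k+K}\}$, a set of volume at most $CZ_{k+K}^4$. Thus
$$\|F_2\|_{L^2(U)}\le CZ_{k+K}\le CM^{2-4K}\xi_k\le Ce^{-N}\xi_k,$$
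and (3.13) gives $\|w_2\|_{L^2}\le Ce^{-N}Z_k\xi_k$.

*Step 3: Pointwise estimate.*

Consider the set
$$
Y^*=D\cap\{\tfrac72Z_{k+1}<z<9Z_{k+1},\ x_1>2X_{k+1}-2\xi_{k+1}\}\subset U.
$$
On $Y^*$ we have $\tau=1$, and $\chi_j=P_{k+1,j}=1$ for all $j\le\beta_{k+1}-2$. So $\psi=N-2$ and $1-g=w_1+w_2$ there. Step 2 yields
$$\|1-g\|_{L^2(Y^*)}\le Ce^{-cN}Z_k\xi_k.$$

Apply (2.4) to $1-g$ at the points of $Y_{k+1}$, with $r=\theta(\xi_{k+1}/16)$. The sets $\Pi_4(r)$ lie in $Y^*$. For large $k$ we have $\log\frac1r\le k^2$, and so $L\le C(\log k)^{24}$. We conclude that
$$
\sup_{Y_{k+1}}|1-g|\le CL^{\nu+3/2}\,\xi_{k+1}^{-2}Z_k\xi_k\,e^{-cN}=CL^{\nu+3/2}M^{10}e^{-cN}\le C(\log k)^Ck^{-3}.
$$
This proves (3.12).

*Step 4: The case $n>4$.*

Take $\Omega\times(0,1)^{n-4}$. This domain is Lipschitz away from $\{0\}\times[0,1]^{n-4}$. Near a point of that set, it is the intersection of $\{z>\phi\}$ with at most $n-4$ coordinate half-spaces in the new variables. In the direction given by the sum of the $z$-direction and their inner normals, all these sets are epigraphs with modulus $C\omega_{24}$. So is their intersection.

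For $e=\operatorname{sign}x_1$, the state does not depend on the new variables, and hence it is discontinuous. A smooth profile is obtained as in Corollary 1. $\square$

**Remark 3.** Let $\gamma_n$ be the supremum of all $\gamma$ such that the conclusion of Theorem 1 holds on every domain of class $C^{0,\omega_\gamma}$ in $\mathbb R^n$. Theorems 1 and 4 give $1\le\gamma_n\le24$ for $n\ge4$. The exact value remains open, as does the question whether $\gamma_3$ is finite.

**3.5. Example.** We close by showing the effect on the optimality conditions, in the elliptic setting with finitely many controls of [6, Section 3].

Let $\Omega$ be the domain of Theorem 3, or that of Theorem 4 with $n=4$. Let $y_1$ solve $-\Delta y_1+y_1=\operatorname{sign}x_1$ with $\partial_\nu y_1=0$. This function is odd in $x_1$ and continuous on $\bar\Omega\setminus\{0\}$. On $\Omega_+$ we have $0\le y_1\le1$, so $y_1\in\mathcal P$. By (3.3),
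$$\sigma:=\limsup_{x\to0}y_1(x)=-\liminf_{x\to0}y_1(x)>0.$$
Choose $b\in C(\bar\Omega)$ with $b(0)=\sigma$ and $b>|y_1|$ on $\bar\Omega\setminus\{0\}$. Consider the two problems
$$
(\mathrm E_\pm)\quad\begin{cases}\displaystyle\min_{u\in\mathbb R}\ \tfrac12(u\mp2)^2\\[1mm] \text{subject to}\quad-\Delta y+y=u\operatorname{sign}x_1\ \text{ in }\Omega,\qquad\partial_\nu y=0,\qquad y\le b\ \text{ in }\Omega.\end{cases}
$$
The state is $y=uy_1$, the feasible set is $[-1,1]$, and $u=0$ is a Slater point. The solutions are $\bar u_\pm=\pm1$.

The multiplier rule asks for measures $\mu_\pm\ge0$ on $\bar\Omega$, concentrated on the active set, with
$$\bar u_\pm\mp2+\int_{\bar\Omega}y_1\,d\mu_\pm=0.$$
The constraint is inactive on $\bar\Omega\setminus\{0\}$, so this means
$$y_1(0)\,\mu_+(\{0\})=1,\qquad y_1(0)\,\mu_-(\{0\})=-1.$$
Whatever value is assigned to $y_1(0)$, the rule fails for at least one of these two strictly convex problems.
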